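# A SHARP RATE BARRIER FOR GRADIENT TRACKING WITH LINEAR TIME-INVARIANT MOMENTUM ON UNDIRECTED NETWORKS

Claude

*Autonomous unpublished manuscript*

This paper determines how much momentum can accelerate gradient tracking. The agents have $\mu$-strongly convex, $L$-smooth objectives, mix with a fixed symmetric matrix $W$ at every iteration, and track a common linear time-invariant filter of their past gradients. The filter may have infinite memory and weights of either sign. Let $\kappa=L/\mu$, let $\chi$ be the inverse spectral gap of $W$, and let $T=1/(1-\rho)$, where $\rho$ is the worst-case linear rate. Firstly, every filter has $T\ge(1+\sqrt\kappa)\chi$. Secondly, if $W$ is positive semidefinite and $\kappa\le\chi^2/9$, this bound is attained without momentum, so no filter improves the worst-case rate at all. Thirdly, for positive semidefinite $W$ and every $\kappa$, we construct a filter with $T\le(1+\sqrt\kappa)(\chi+C)$, where $C$ is an absolute constant. The optimal $T$ is therefore determined, including its leading constant, uniformly in $\kappa$ as $\chi\to\infty$. Finally, the upper bounds persist, with an arbitrarily small loss, under a summed event trigger with sufficiently small thresholds.

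*Keywords:* gradient tracking, momentum, worst-case rate, event-triggered mechanism, distributed optimization

*Classification:* 90C25, 68W15, 93D09

## 1. INTRODUCTION

Gradient tracking lets a network of agents minimize the sum of their objectives with a fixed step size. The DIGing algorithm [9, 11] and its adapt-then-combine variant AugDGM [21] converge linearly on smooth strongly convex problems. Recently, Tian, Chai and Xu [16] derived exact worst-case rates for these two momentum-free algorithms.

A common way to speed up gradient tracking is to add momentum to the gradient signal and leave the mixing steps unchanged. The ET-DMGing algorithm of Wang, Tan and Nan [19] tracks an exponential moving average of the gradients and communicates through an event trigger. Momentum Tracking [15] uses the same untriggered recursion with stochastic gradients, and GTAdam [2] filters the output of the tracker. The motivation in [19] is that momentum should shorten convergence, and its simulations support this at one common step size. Its convergence theorem does not decide whether momentum beats a well-tuned momentum-free method, or whether another momentum rule would do better.

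Other methods also change the communication steps. The accelerated tracking method of [7] mixes three sequences and needs $O(\sqrt\kappa\,\chi^{3/2}\log(1/\epsilon))$ iterations. The randomized method SS-GT [14] needs $O(\sqrt\kappa\,\chi\log(1/\epsilon))$. Accelerated mixing, also used in [4], leads to the optimal $O(\sqrt{\kappa\chi}\log(1/\epsilon))$ rounds [5, 13, 14]. The general lower bound of [13] has this last order, so it does not say whether momentum alone could achieve it.

Based on these observations, we optimize over all linear time-invariant momentum rules shared by the agents. The graph is fixed and undirected, and the local objectives are smooth and strongly convex. The main contributions are as follows:

(1) For every such rule, the untriggered recursion has $T\ge(1+\sqrt\kappa)\chi$. Scalar quadratics already force this bound. Momentum of this kind therefore stays a factor of order $\sqrt\chi$ behind the optimal methods.

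(2) For $W\succeq0$, the bound is sharp. If $\kappa\le\chi^2/9$, tuned DIGing is exactly optimal among all these rules. For every $\kappa$, we give a rule with $T\le(1+\sqrt\kappa)(\chi+C)$. For large $\kappa$, its weights come from the generating function of the Catalan numbers. Thus momentum gains nothing when $\kappa\le\chi^2/9$, and it gains an unbounded factor when $\kappa/\chi^2\to\infty$.

(3) The upper bounds survive the summed trigger of [19] with small enough thresholds, up to an arbitrarily small loss. This is a statement about iterations, and we claim no saving in broadcasts.

The convergence test that we use is the standard multiplier method [1, 6, 24]. The splitting of a distributed algorithm into an optimizer and a consensus estimator is due to [18], and frequency-domain limits for centralized methods appear in [17]. Our lower bound is a real-axis argument in the spirit of parity interlacing [23]. Infinite-memory momentum has been studied for centralized quadratic problems in [22]. The momentum-free Lemma 4.3 overlaps with [16] and is included for completeness. To our knowledge, the lower bound for all filters and its attainment for all $\kappa$ are new.

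Section 2 formulates the problem. Section 3 constructs the filters, and Section 4 proves the results. Section 5 gives examples, and Section 6 concludes.

## 2. PRELIMINARIES AND PROBLEM FORMULATION

### 2.1. Notations description

The stacked vector $x=(x_1,\dots,x_n)$ has blocks $x_i\in\mathbb R^d$, and $\nabla f(x)=(\nabla f_i(x_i))_i$. Matrices of size $n\times n$ act blockwise. The generating series of a sequence $x(k)$ is $X(z)=\sum_{k\ge0}x(k)z^{-k}$. A series in $z^{-1}$ acts on sequences by convolution. For a given $\varrho\in(0,1)$, we write
$$\langle x,y\rangle_K=\sum_{k=0}^K\varrho^{-2k}\langle x(k),y(k)\rangle,\qquad \|x\|_K^2=\langle x,x\rangle_K .$$

### 2.2. Network model

Let $\mathcal L$ be the Laplacian of an undirected graph on $n\ge2$ agents, and let $N_i$ be the set of neighbors of agent $i$.

**Assumption 2.1.** (Network) The graph is connected, and $W=I-h\mathcal L$ has eigenvalues $1=w_1>w_2\ge\dots\ge w_n>-1$. We put $\chi=1/(1-w_2)$.

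The upper bounds also require $W\succeq0$. This holds whenever $h\le1/(2\max_i|N_i|)$.

### 2.3. Distributed optimization

The agents seek the solution $x^*$ of
$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

**Assumption 2.2.** (Objectives) Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu<L$. We put $\kappa=L/\mu$.

### 2.4. Gradient tracking with momentum

A *kernel* is any real sequence $F_0,F_1,\dots$, with series $F(z)=\sum_jF_jz^{-j}$. It defines the algorithm
$$g(k)=\sum_{j=0}^kF_j\nabla f(x(k-j)),\tag{2}$$
$$x(k+1)=Wx(k)-y(k),\tag{3}$$
$$y(k+1)=Wy(k)+g(k+1)-g(k),\qquad y(0)=g(0).\tag{4}$$
The step size is absorbed into the kernel. DIGing is the case $F(z)=\alpha$. The kernel $F_j=\alpha\beta(1-\beta)^j$ gives ET-DMGing with communication at every iteration, including the initialization used in [19].

The worst-case rate and the time constant are
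$$\rho(F)=\sup\,\limsup_{k\to\infty}\|x(k)-\mathbf 1x^*\|^{1/k},\qquad T(F)=\frac1{1-\rho(F)}.\tag{5}$$
The supremum runs over all dimensions, objectives and initial states. We put $T(F)=\infty$ if $\rho(F)\ge1$. A kernel may be tuned using $W$, $\mu$ and $L$.

For an eigenvalue $w\neq1$ and a curvature $q$, define
$$\Delta_w^q=(z-w)^2+q(z-1)F(z),\qquad \Delta_1^q=z-1+qF(z).$$
For every eigenvalue $w$, put
$$G_w=\frac{(z-1)F(z)}{(z-w)^2},\qquad S_w=\frac{\Delta_w^L}{\Delta_w^\mu}=\frac{1+LG_w}{1+\mu G_w}.\tag{6}$$

## 3. MOMENTUM KERNEL DESIGN

The network average converges quickly only if the gain of the kernel is large. Disagreement decays quickly only if that gain is small. Both designs below balance these two requirements. They use a design gap $\sigma\in(0,1/\chi]$.

**Design I** applies when $\sqrt\kappa\le1/(3\sigma)$. It uses no momentum:
$$r=\frac{\sigma}{1+\sqrt\kappa},\qquad \rho=1-r,\qquad F(z)=\frac r\mu.\tag{7}$$

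For $\kappa\gg\sigma^{-2}$, this step size is unstable. The kernel must then damp fast oscillations while keeping almost the same gain on slow signals.

**Design II** applies when $\sqrt\kappa>1/(3\sigma)$ and $\sigma\le\sigma_0$. The absolute constants $C_0$ and $\sigma_0$ are fixed in Lemma 4.4. Put
$$r=\frac{(1-C_0\sigma)\sigma}{1+\sqrt\kappa},\qquad \rho=1-r,\qquad \vartheta=1-6\sigma,\qquad B=18\sigma^2.$$
In the variables $\zeta=\rho/z$ and $t=1-\zeta$, define
$$A=\vartheta+\frac1\vartheta+\frac{Bt}{\vartheta r},\qquad v=\frac{A-\sqrt{A^2-4}}2=\sum_{j\ge0}\frac1{j+1}\binom{2j}{j}A^{-2j-1}.\tag{8}$$
Thus $v+1/v=A$. The kernel is
$$F(z)=\frac{r}{\mu\vartheta}\,(1+t)\,v .\tag{9}$$

To compute it, write $A=A_0-A_1\zeta$ and $v=\sum_jv_j\zeta^j$. Then $v_0=(A_0-\sqrt{A_0^2-4})/2$, and for $j\ge1$,
$$(A_0-2v_0)v_j=A_1v_{j-1}+\sum_{i=1}^{j-1}v_iv_{j-i}.$$
The weights are $F_j=\frac r{\mu\vartheta}\rho^j(2v_j-v_{j-1})$, with $v_{-1}=0$.

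**Remark 3.1.** The function $v$ equals $\frac1{2\pi}\int_{-2}^2\sqrt{4-\lambda^2}\,(A-\lambda)^{-1}d\lambda$. Each $(A-\lambda)^{-1}$ is a multiple of an exponential moving average. Design II therefore replaces the single average of [19] by a mixture of averages and adds one extrapolation step. For a single agent, one exponential average gives the heavy-ball method, which is not accelerated on this function class when its first two iterates are arbitrary [3].

To add event-triggered communication, let $\hat x_i,\hat y_i$ be the last values broadcast by agent $i$. Replace (3) and (4) by
$$x(k+1)=x(k)-h\mathcal L\hat x(k)-y(k),\qquad y(k+1)=y(k)-h\mathcal L\hat y(k)+g(k+1)-g(k).\tag{10}$$
Fix a weight $c>0$. Agent $i$ broadcasts at iteration $k\ge1$ when
$$\|x_i(k)-\hat x_i\|^2+c\|y_i(k)-\hat y_i\|^2\ \ge\ h\sum_{j\in N_i}\big(\gamma_1\|\hat x_j-\hat x_i\|^2+c\gamma_2\|\hat y_j-\hat y_i\|^2\big),\tag{11}$$
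where the held values are those of iteration $k-1$. For $c=\alpha^{-2}$, this is the summed trigger of [19]. For $\gamma_1=\gamma_2=0$, we recover (3) and (4).

**Algorithm 1** Gradient tracking with kernel $F$

1. Set $y_i(0)=g_i(0)=F_0\nabla f_i(x_i(0))$ and broadcast $x_i(0),y_i(0)$.
2. Update $x_i$ by (10), then $g_i$ by (2), then $y_i$ by (10).
3. Broadcast $x_i,y_i$ if (11) holds, and return to step 2.

## 4. THEORETICAL ANALYSIS

We first give a convergence test. We then prove the lower bound, apply the test to the two designs, and combine the results.

**Lemma 4.1.** (Multiplier test, cf. [1, 6, 24]) Let $\rho\in(0,1)$ satisfy $|w|<\rho$ for all eigenvalues $w\ne1$, and let $F(z)$ converge for $|z|>\rho$. Let
$$M(z)=m_0-\sum_{j\ge1}m_jz^{-j},\qquad m_0>0,\quad m_j\ge0,\quad \sum_{j\ge1}m_j\rho^{-2j}\le m_0 .$$
Suppose that, for every eigenvalue $w$ and all $|z|>\rho$,
$$\Delta_w^\mu(z)\ne0,\qquad \operatorname{Re}\,M(z)S_w(z)\ge0.\tag{12}$$
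Add disturbances $\delta^x(k),\delta^y(k)$, whose blocks sum to zero, to the right sides of (3) and (4). Then, for each $\varrho\in(\rho,1)$, there is a constant $C'$ such that for all objectives and all $K$,
$$\|x-\mathbf 1x^*\|_{K+1}\le C'(R+\|\delta\|_K),\qquad R=\|x(0)-\mathbf 1x^*\|+\|\nabla f(\mathbf 1x^*)\|.$$
In particular, $\rho(F)\le\rho$.

P r o o f. Translate so that $x^*=0$. The blocks of $b=\nabla f(0)$ sum to zero. Write $\nabla f(x(k))=b+\mu x(k)+p(k)$. Taking generating series on the eigenspaces of $w\ne1$ and of $1$ gives, respectively,
$$\begin{aligned}\Delta_w^\mu X&=z(z-w)x(0)-zFb-(z-1)FP+(z-w)D^x-D^y,\\ \Delta_1^\mu X&=zx(0)-FP.\end{aligned}\tag{13}$$
Here $P,D^x,D^y$ are the series of $p,\delta^x,\delta^y$. After division by $\Delta_w^\mu$, all coefficients are analytic on $|z|\ge\varrho$, including infinity. Those of $P,D^x,D^y$ vanish at infinity. Hence, on each eigenspace,
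$$x=-\frac{G_w}{1+\mu G_w}\,p+\omega,\qquad \|\omega\|_{K+1}\le C_1(R+\|\delta\|_K).\tag{14}$$

Put $\ell=L-\mu$ and $\tilde p=\ell x-p$. Then $\tilde p=-Sp+\ell\omega$, where $S$ acts as $S_w$ on each eigenspace. Moreover, $p(k)=\nabla H(x(k))$ for a convex $\ell$-smooth function $H$ with $H(0)=0$ and $\nabla H(0)=0$. Such a function satisfies [10, Theorem 2.1.5]
$$H(x')\ge H(x)+\langle\nabla H(x),x'-x\rangle+\tfrac1{2\ell}\|\nabla H(x')-\nabla H(x)\|^2 .$$
It follows that $\phi(k)=H(x(k))-\|p(k)\|^2/(2\ell)$ is nonnegative and that
$$\langle p(k),\tilde p(k)-\tilde p(j)\rangle\ge\ell\,(\phi(k)-\phi(j)).$$
This also holds for $j<0$, where we set $x(j)=0$. Since $\sum_{j\ge1} m_j\le m_0$, a nonnegative combination of these inequalities gives
$$\langle p(k),(M\tilde p)(k)\rangle\ge\ell\Big(m_0\phi(k)-\sum_{j\ge1}m_j\phi(k-j)\Big).$$
Multiplying by $\varrho^{-2k}$ and summing yields $\langle p,M\tilde p\rangle_K\ge0$.

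Each $MS_w$ equals $m_0>0$ at infinity. By (12) and the minimum principle, $\operatorname{Re}MS_w\ge\epsilon>0$ on $|z|\ge\varrho$. Causality and Parseval's identity then give $\langle p,MSp\rangle_K\ge\epsilon\|p\|_K^2$. Therefore $\epsilon\|p\|_K^2\le\ell\langle p,M\omega\rangle_K$, so $\|p\|_K\le C_2\|\omega\|_K$. Substitution in (14) completes the proof. □

**Lemma 4.2.** (Barrier) Every kernel satisfies
$$\rho(F)\ge\rho^*:=\frac{\sqrt\kappa+w_2}{\sqrt\kappa+1}.$$
It suffices to consider $d=1$, $x(0)=0$ and $f_i(x)=\frac q2x^2+b_ix$ with $q\in[\mu,L]$.

P r o o f. Write $w=w_2$, and note that $\max\{0,w\}<\rho^*<1$. Suppose that all these instances converge with rate at most some $\rho\in(\max\{0,w\},\rho^*)$.

First take $b=\mathbf 1$, and then take $b$ to be an eigenvector of $w$. The computation behind (13) is an identity of formal power series. It shows that the errors in these two cases have generating series proportional to
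$$\frac z{\Delta_1^q(z)}\qquad\text{and}\qquad\frac{zF(z)}{\Delta_w^q(z)}.\tag{15}$$
Both series must converge for $|z|>\rho$. Solving the first for $F$ shows that $F$ is meromorphic in this region and finite at infinity.

If $F$ had a pole at $1$, then the second function in (15), which equals $z/[(z-w)^2/F+q(z-1)]$, would have a pole there. If $F(1)=0$, the first would have one. Hence $F(1)$ is finite and nonzero.

For real $z>\rho$, define
$$\psi(z)=\frac{1-z}{F(z)},\qquad \varphi(z)=\Big(\frac{1-z}{z-w}\Big)^2 .$$
Let $z\ne1$. If $\psi(z)=\mu$, then $\Delta_1^\mu(z)=0$. If $\psi(z)=L\varphi(z)$, then $\Delta_w^L(z)=0$ and $F(z)\neq0$. Either equality would give a pole in (15), so neither occurs.

Let $I=(\rho,1)$ if $F(1)>0$, and let $I=(1,\infty)$ if $F(1)<0$. Consider the set of $z\in I$ at which
$$L\varphi(z)<\psi(z)<\mu.\tag{16}$$
On $I$ near $1$, we have $\psi\sim|z-1|/|F(1)|$ and $\varphi=O((z-1)^2)$, so this set is nonempty. It is open. It is also closed in $I$, because at a limit point $\psi$ has no pole and both equalities have been excluded. Thus (16) holds on all of $I$.

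If $I=(1,\infty)$, this contradicts $|\psi(z)|\to\infty$ as $z\to\infty$. If $I=(\rho,1)$, then $\rho^*\in I$ and $L\varphi(\rho^*)=L/\kappa=\mu$, which contradicts (16). □

**Lemma 4.3.** If $W\succeq0$, $\sigma\le1/\chi$ and $\sqrt\kappa\le1/(3\sigma)$, then Design I satisfies the hypotheses of Lemma 4.1 with $M=1$.

P r o o f. We have $\kappa r\le1/3$ and $\rho\ge5/6$. For $w=1$, we have $\Delta_1^\mu=z-\rho$ and $S_1=1+(\kappa-1)r/(z-\rho)$. Since $\operatorname{Re}(z-\rho)^{-1}\ge-1/(2\rho)$ for $|z|>\rho$, condition (12) holds.

Let $0\le w\le1-\sigma$ and $\nu=1/(z-w)$. Then $-LG_w=\kappa r[(1-w)\nu^2-\nu]$. As $z$ runs over $|z|=\rho$, the point $\nu$ runs over a circle centered on the real axis. On that circle, $\operatorname{Re}[(1-w)\nu^2-\nu]$ is a convex quadratic function of $\operatorname{Re}\nu$. Its maximum is therefore attained at $z=\rho$ or $z=-\rho$. Since $\sigma-r=\sqrt\kappa\,r$,
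$$\operatorname{Re}(-LG_w)\le\max\Big\{\frac{\kappa r^2}{(\sigma-r)^2},\ \frac{\kappa r(1+\rho)}{\rho^2}\Big\}\le1 .$$
By the maximum principle, this also holds for $|z|>\rho$. Hence $1+\mu G_w\ne0$, and
$$|1+\mu G_w|^2\operatorname{Re}S_w=(1+L\operatorname{Re}G_w)(1+\mu\operatorname{Re}G_w)+\mu L(\operatorname{Im}G_w)^2\ge0 .\qquad\square$$

**Lemma 4.4.** There are absolute constants $C_0$ and $\sigma_0\le1/(2C_0)$ with the following property. If $W\succeq0$, $\sigma\le\min\{1/\chi,\sigma_0\}$ and $\sqrt\kappa>1/(3\sigma)$, then Design II satisfies the hypotheses of Lemma 4.1.

P r o o f. Scale so that $\mu=1$. Throughout, $\sigma$ is below an absolute constant and $C_0\sigma\le1/2$. The constants in $O(\cdot)$ are absolute and do not depend on $C_0$. The region $|z|>\rho$ corresponds to $|\zeta|<1$, where $\operatorname{Re}t>0$.

*Step 1: the multiplier.* At $\zeta=1/\rho$, we have $A=2+(36\sigma^2-B/\rho)/\vartheta>2$. By (8), $v$ is a power series in $\zeta$ with nonnegative coefficients, and $|v|<1$ for $|\zeta|\le1/\rho$. At $\zeta=1$, it equals $\vartheta$. Hence $u=\vartheta/v$ satisfies $|u|\ge1$ on the closed unit disc.

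The relation $v+1/v=A$ reads
$$(u-1)(u-\vartheta^2)=Btu/r.\tag{17}$$
Define
$$M=u-\frac{Bu}{u-\vartheta^2}=1+\vartheta^2+\frac{Bt}r-\vartheta v-\frac B{1-\vartheta v}.$$
The second expression shows that all nonconstant Taylor coefficients of $M$ are nonpositive. At $z=\rho^2$, that is, at $\zeta=1/\rho$, we have
$$M\ge1+\vartheta^2-B/\rho-\vartheta-3\sigma>0.$$
Thus $M$ has the form required in Lemma 4.1.

Put $s=t/r-1$ and $Q=2-v$. On the closed unit disc, $\operatorname{Re}Q\ge1$, $|Q|\le3$ and $|B/(u-\vartheta^2)|\le3\sigma$. By (17),
$$su+1=\frac{tM}r,\qquad \frac{sM}u=\frac tr-2+\frac v\vartheta+\frac B{u-\vartheta^2}.\tag{18}$$
Consequently,
$$M=\frac{Bt}r+Q+O(\sigma),\qquad \frac{sM}u=\frac tr-Q+O(\sigma),\qquad \operatorname{Re}M\ge\frac12.\tag{19}$$
Finally, $F=r(1+t)/u$, $z-1=rs/\zeta$ and $z-w=(\rho-w+wt)/\zeta$. Therefore
$$G_w=\frac{r^2s(1-t^2)}{u(\rho-w+wt)^2},\qquad |1-t^2|\le3.\tag{20}$$

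*Step 2: the eigenvalue $1$.* Here $G_1=(1-t^2)/(su)$. By (18), $\Delta_1^\mu=t(M-rt)/(\zeta u)$. This has no zero in the open disc, because $\operatorname{Re}(M-rt)\ge1/4$. Moreover,
$$MS_1=M+(\kappa-1)r\Big(\frac1t-t\Big)+\frac{(\kappa-1)r^2(1-t^2)}{M-rt}.$$
We have $\kappa r^2\le\sigma^2\le B$, and both $t$ and $1/t$ have positive real parts. Hence (19) gives $\operatorname{Re}MS_1\ge1-O(\sigma)>0$.

*Step 3: the eigenvalues $0\le w\le1-\sigma$.* Put
$$a=\frac w{\rho-w},\qquad \xi=\frac{\kappa r^2}{(\rho-w)^2},\qquad \Omega=\frac{1-t^2}{(1+at)^2}.$$
We have $\rho-w\ge\sigma-r$ and $\sqrt\kappa\,r\le(1-C_0\sigma)(\sigma-r)\le\sigma\rho$. These inequalities give
$$\xi\le1-C_0\sigma,\qquad (1+a)r\le4\sigma,\qquad \frac\xi{(a+\frac12)^2}=\frac{4\kappa r^2}{(\rho+w)^2}\le4\sigma^2.\tag{21}$$
By (19) and (20),
$$\kappa MG_w=\xi\Omega\big(t/r-Q+O(\sigma)\big).\tag{22}$$

Now let $|\zeta|=1$ and $\tau=|t|^2\in[0,4]$. Then $\operatorname{Re}t=\tau/2$, and
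$$|1+at|^2=1+(a+a^2)\tau\ge\max\{1,(a+\tfrac12)^2\tau\}.\tag{23}$$
In particular, $|\Omega|\le3$ and $|\Omega t|\le3/(a+\frac12)$. From (22),
$$|MG_w|\le\frac{6r}{(\rho-w)(\rho+w)}+\frac{12}\kappa=O(\kappa^{-1/2})=O(\sigma).\tag{24}$$
Since $|M|\ge1/2$, we get $|G_w|<1$ on the circle, and hence on the disc. Thus $\Delta_w^\mu\ne0$.

Using $\operatorname{Re}t^2=\tau^2/2-\tau$ and $\operatorname{Re}t^3=(\tau^3-3\tau^2)/2$, direct expansion gives
$$|1+at|^4\operatorname{Re}(\Omega t)=\tau\Big[\tfrac12+2a+\tfrac12(a+1)(a+3)\tau-\tfrac12(1+a)^2\tau^2\Big].$$
Together with (23) and $1+a\le2(a+\frac12)$, this implies
$$\operatorname{Re}(\Omega t)\ge\frac{(1+a)\tau}{2|1+at|^4}-\frac{2\tau}{(a+\frac12)^2}.$$
After multiplication by $\xi/r$, the subtracted term is at most $8\sigma^2\tau/r$, by (21). It is dominated by $\operatorname{Re}(Bt/r)=9\sigma^2\tau/r$. Therefore (19) and (22) give
$$\operatorname{Re}[M(1+\kappa G_w)]\ge\frac{\xi(1+a)\tau}{2r|1+at|^4}+\operatorname{Re}[Q(1-\xi\Omega)]-O(\sigma).\tag{25}$$

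We bound the right side in two cases.

- If $|1+at|^2\ge18$, then $|Q\xi\Omega|\le1/2$. The right side is at least $1/2-O(\sigma)$.
- If $|1+at|^2<18$, then $a|t|<5$, so $|1-\Omega|\le2a|t|+(a^2+1)\tau\le7(1+a)|t|$. Write $1-\xi\Omega=(1-\xi)+\xi(1-\Omega)$. The right side of (25) is then at least
$$1-\xi+\xi(1+a)\Big(\frac{|t|^2}{648r}-21|t|\Big)-O(\sigma).$$
The expression in parentheses is at least $-O(r)$. By (21), the total is at least $C_0\sigma-O(\sigma)$.

In both cases, $\operatorname{Re}[M(1+\kappa G_w)]\ge C_0\sigma-O(\sigma)$. Using (24) and $\operatorname{Re}M>0$, we obtain
$$\begin{aligned}|1+G_w|^2\operatorname{Re}MS_w&=\operatorname{Re}[M(1+\kappa G_w)]+\operatorname{Re}(M\overline{G_w})+\kappa|G_w|^2\operatorname{Re}M\\&\ge C_0\sigma-O(\sigma).\end{aligned}$$
Choose $C_0$ larger than the last implied constant, and then choose $\sigma_0$ small enough. Then $\operatorname{Re}MS_w>0$ on the circle. Since $MS_w$ is analytic on the closed disc, the minimum principle gives (12). □

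**Theorem 4.5.** Suppose Assumptions 2.1 and 2.2 hold, and consider the recursion (2)–(4).

(a) Every kernel satisfies $T(F)\ge(1+\sqrt\kappa)\chi$.

(b) If $W\succeq0$ and $\kappa\le\chi^2/9$, then equality holds for DIGing with step size $\alpha=1/[\mu(1+\sqrt\kappa)\chi]$.

(c) There is an absolute constant $C$ such that, whenever $W\succeq0$, some kernel with finitely many nonzero weights satisfies $T(F)\le(1+\sqrt\kappa)(\chi+C)$.

Hence, for $W\succeq0$ and every $\kappa>1$,
$$\chi\ \le\ \frac{\inf_FT(F)}{1+\sqrt\kappa}\ \le\ \chi+C .$$

P r o o f. Part (a) is Lemma 4.2, because $1-\rho^*=1/[(1+\sqrt\kappa)\chi]$. Part (b) follows from (a) and Lemmas 4.1 and 4.3, with $\sigma=1/\chi$.

For (c), take $\sigma=\min\{1/\chi,\sigma_0\}$ and use the design that applies. Lemmas 4.1, 4.3 and 4.4 give
$$T(F)\le\frac{1+\sqrt\kappa}{\sigma(1-C_0\sigma)}\le(1+\sqrt\kappa)(\chi+\sigma_0^{-1}+2C_0).$$
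It remains to truncate Design II. Fix $\rho'\in(\rho,1)$. On $|z|\ge\rho'$, the partial sums of $F$ converge uniformly. In the same region, $|\Delta_1^\mu/z|$, $|\Delta_w^\mu/z^2|$ for $w\ne1$, and all $\operatorname{Re}MS_w$ have positive lower bounds. A sufficiently long truncation therefore satisfies (12) with $\rho'$ in place of $\rho$. Taking $\rho'$ close to $\rho$ proves (c) with $C=\sigma_0^{-1}+2C_0+1$. □

Without momentum, the instances with $b=\mathbf 1$ have rates $|1-\alpha q|$, which forces $T\ge(\kappa+1)/2$. Part (c) therefore shows that the gain from momentum is unbounded as $\kappa/\chi^2\to\infty$.

**Corollary 4.6.** Let $F$ and $\rho$ satisfy the hypotheses of Lemma 4.1, as the kernels in Theorem 4.5(b) and (c) do. For every $\varrho\in(\rho,1)$ and $c>0$, there is $\gamma_0>0$ with the following property. If $0\le\gamma_1,\gamma_2\le\gamma_0$, then Algorithm 1 satisfies $\|x(k)-\mathbf 1x^*\|=O(\varrho^kR)$ for all objectives.

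P r o o f. Let $x^*=0$ and $e=(\hat x-x,\hat y-y)$. Then $e(0)=0$, and (10) is (3)–(4) with disturbance $\delta=-h\mathcal Le$. At each iteration, an agent either broadcasts and has zero error, or violates (11). Summing over agents gives
$$\|e(k)\|\le C_3\sqrt{\gamma_0}\,\big(\|x(k-1)\|+\|y(k-1)\|+\|e(k-1)\|\big).$$
Lemma 4.1 and the identity $y(k)=Wx(k)-x(k+1)+\delta^x(k)$ bound both $\|x\|_K$ and $\|y\|_K$ by $C_4(R+\|e\|_K)$. Thus $\|e\|_K\le C_5\sqrt{\gamma_0}\,(R+\|e\|_K)$. For small $\gamma_0$, we get $\|e\|_K\le R$ for all $K$, and Lemma 4.1 gives the claim. □

This proof uses only the summed inequality. The separate bounds on the two errors in [19, Corollary 4.2] do not follow from it, since a negative sum may have a positive term.

**Remark 4.7.** Lemma 4.2 also covers the following variants.

(i) *Momentum after the tracker.* Convolution commutes with the tracker, so the iterates are the same.

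(ii) *Extrapolated gradients.* Suppose that gradients are evaluated at $\sum_{j\le J}E_jx(k-j)$, where $\sum_jE_j=1$. When $x(0)=0$ and earlier iterates are set to zero, these points obey (2)–(4) with kernel $E(z)F(z)$.

(iii) *Smooth nonlinear momentum*, such as the Adam-type rule of [2]. Suppose that the rule is time-invariant, starts at rest, and is differentiable there. Suppose that, for each $q$, it guarantees $\|x(k)-\mathbf 1x^*\|\le C_q\rho^k\|b\|$ for small $b$ on the instances of Lemma 4.2. Differentiation at $b=0$ gives the same bound for its linearization, so $\rho\ge\rho^*$.

(iv) *Adapt-then-combine tracking* [21], initialized with $y(0)=Wg(0)$. On the eigenspace of $w$, the kernel $F$ becomes $w^2F$. For $w_2>0$, the same proof with $\varphi$ replaced by $w_2^2\varphi$ gives $T\ge(1+w_2\sqrt\kappa)\chi$.

## 5. EXAMPLES

The following examples are exact calculations.

**A ring.** Take a ring of $n$ agents with $h=1/4$. Then $W\succeq0$ and $\chi=\sin^{-2}(\pi/n)$. For $n=20$, we get $\chi\approx40.86$, so Theorem 4.5(b) applies to every $\kappa\le185$. At $\kappa=100$, the best time constant over all kernels is $11\chi\approx449.5$, and DIGing attains it. For fixed $\kappa$, every kernel has $T=\Omega(n^2)$, whereas accelerated mixing [5, 14] has time constant $O(n)$.

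**The exponential average.** The kernel of [19] has $F(z)=\alpha\beta z/(z-1+\beta)$. For $z\in(1-\beta,1)$, this exceeds $\alpha$, so on slowly decaying signals it acts as a larger step size. Inequality (16) shows that a larger gain helps the average mode and hurts the disagreement mode. At a common untuned step size, momentum can still help, so the simulations in [19] are consistent with Theorem 4.5.

**The trigger in consensus.** Run Algorithm 1 with this exponential kernel, where $\alpha>0$ and $\beta\in(0,1)$, on the instance $b=\mathbf 1$, $q=\mu$ of Lemma 4.2. The agents remain identical, so the right side of (11) vanishes. Every agent therefore broadcasts at every iteration, whatever the thresholds.

The poles $z_1,z_2$ of the error are the roots of $\Pi(z)=(z-1)(z-1+\beta)+\alpha\beta\mu z$. They satisfy
$$\frac1{1-z_1}+\frac1{1-z_2}=\frac{\Pi'(1)}{\Pi(1)}=1+\frac1{\alpha\mu}.$$
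Hence the time constant is at least $1/(2\alpha\mu)$. In [19, Theorem 4.3], the constant $C_1$ is smaller than $\beta$, so the admissible step sizes satisfy $\alpha<1/(2L\chi^2)$. In that range, the worst-case time constant of the triggered algorithm, measured in broadcasts per agent, is at least $\kappa\chi^2$. Under the conditions of Theorem 4.5(b), untriggered DIGing needs only $(1+\sqrt\kappa)\chi$.

## 6. CONCLUSION

On a fixed undirected network, gradient tracking with a common linear time-invariant momentum rule has time constant at least $(1+\sqrt\kappa)\chi$. For positive semidefinite mixing matrices, this is the exact optimum when $\kappa\le\chi^2/9$, where no momentum is needed. For every $\kappa$, it is attained up to a factor $1+O(1/\chi)$.

The constant $C$ in our proof is large, and we have not determined the exact optimum for all $\kappa>\chi^2/9$. The lower bound does not cover time-varying or agent-specific kernels, or momentum inside the mixing recursion as in [7, 12, 20]. For triggered algorithms, it limits every analysis that treats the trigger only through an upper bound on its error, since zero error is then admissible. It does not determine the number of broadcasts with positive thresholds and large step sizes, which remains open.
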